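# A Short Convergence Proof for Delayed Block Proximal Gradient in the Parameter Server

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Li, Andersen, Smola and Yu for their delayed block proximal gradient method. A single bound on the gradient error covers curvature, delay and filtered weights, and one Cauchy–Schwarz inequality over time turns it into convergence. We keep the original Lipschitz assumption and the whole range of learning rates, and we obtain explicit constants. One correction is unavoidable: a coordinate dropped by the random skip filter must be left out of the update. With the rescaled gradient estimate used in the original appendix, the theorem is false already for a one-dimensional Lasso.

## 1 Introduction

Li, Andersen, Smola and Yu [6] train large models with workers that compute on outdated weights and transmit only part of their results. Their main theorem [6, Theorem 2] asserts convergence to a stationary point in expectation, provided that the learning rate is small relative to the delay. A proof faces two obstacles:

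- The error in a stale gradient depends on earlier steps, so a single iteration can increase the objective.
- Random skipping makes the step depend on the noise in the gradient, so unbiasedness does not cancel that noise.

We handle the first by comparing the whole sequence of errors with the whole sequence of steps in the $\ell_2$ norm, which a delay cannot increase. We handle the second by proving a bound that holds on every run, and taking an expectation only at the end.

**Problem.** The task is

$$\underset{w\in\mathbb R^p}{\text{minimize}}\ \ F(w):=f(w)+h(w),\qquad f=\sum_{i=1}^m f_i,\qquad h(w)=\sum_b h_b(w_b). \tag{1}$$

The blocks $b$ partition the coordinates. Each $f_i$ is continuously differentiable and may be nonconvex. Each $h_b$ is proper, convex and lower semicontinuous. As the proof in [6] also requires, $F$ is bounded below and finite at the starting point. A point $w$ is *stationary* if $-\nabla f(w)\in\partial h(w)$.

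The theorem cannot be proved under every reading of its printed statement. Our version is related to it as follows.

- **Skipping.** The main text of [6, Section 3.3] leaves skipped entries out of the calculation. We take this to mean that they are not updated. The appendix of [6] instead treats them as zeros and rescales the rest. We disprove that version, and give a bound for it with an extra variance term.
- **Convergence.** The proof in [6] ends by asserting that the steps and the proximal residual vanish. We prove both with no further hypothesis. To deduce stationarity of limit points, one must also rule out neglected blocks and summable learning rates. We state these conditions separately.

**Outline:** Section 2 reviews earlier proofs and Section 3 fixes the model of delays and filters. Section 4 states the theorem, and Section 5 gives examples that mark its limits. Section 6 concludes. The complete proof is in Appendix A. Appendix B contains extensions on which the proof does not depend.

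## 2 Background

**Related Work.** The standard analysis of bounded delays goes back to Bertsekas and Tsitsiklis [1, Section 7.5] and Tseng [11]. It applies the descent lemma, bounds staleness by a sum of recent steps, splits each cross term by Young's inequality, and rearranges a double sum. The proof in [6] follows this plan with three auxiliary lemmas. Zhou et al. [14] follow it too, and then estimate subgradients separately to obtain stationarity. Davis [3] and Sun, Hannah and Yin [9] replace the double sum by a Lyapunov function with weights on the last $\tau$ steps.

These are the simplest arguments we know. Apart from [6], they do not treat the two filters, although [3, 14] are more general in allowing nonconvex $h$. Our proof removes the descent lemma, the termwise splitting, and the double sum or Lyapunov function. It also uses the same error bound for descent and for stationarity.

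**Borrowed Tools.** The optimality inequality and the telescoping of stale iterates come from the works above. Ubl and Hale [12] compare the stale gradient directly with gradients along the current step, as we do, before returning to termwise splitting. Estimating truncated $\ell_2$ norms is the method of the passivity and small-gain theorems [4]. It has been applied to distributed optimization [8, 10] and to gradient descent [7]. Measuring stationarity by a step that is never taken is standard for randomized block methods [3, 13], as are the limit arguments at the end of Appendix A. Our contribution is the short combination of these tools and the corrected statement.

## 3 Two Sources of Inconsistency

### 3.1 Bounded Delay

At iteration $t=1,2,\ldots$ the servers hold $w^{(t)}$ and the scheduler picks a block $b_t$. Worker $i$ holds a copy of an iterate $w^{(t_i)}$, where $\max(1,t-\tau)\le t_i\le t$. The delays are otherwise arbitrary.

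### 3.2 Filters

**Significantly modified filter.** Small changes to the weights are not sent, so the copy is inexact. Following the analysis in [6], for a threshold $\delta/t$ we write it as

$$\hat w_i=w^{(t_i)}+\sigma_i,\qquad \|\sigma_i\|_\infty\le\delta/t_i,\qquad \sigma_i\text{ supported on }b_{t_i}. \tag{2}$$

Appendix B also treats errors on all blocks.

**Random skip filter.** Workers drop entries at random. The servers update the set $S_t\subseteq b_t$ of coordinates that no worker dropped. Let $\mathcal F_t$ contain the history and all data of iteration $t$ except its skips. We use only that, for some constant $\rho>0$,

$$\mathbf P\left[S_t=b_t\mid\mathcal F_t\right]\ge\rho. \tag{3}$$

If each worker keeps each entry independently with probability $q>0$, then (3) holds with $\rho=q^{m\max_b|b|}$. Masks shared among workers are covered as well.

## 4 Delayed Block Proximal Gradient Method

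**Algorithm.** Let $g^{(t)}=\sum_i\nabla_{b_t}f_i(\hat w_i)$ be the sum of the workers' block gradients. Let $u^{(t)}$ be the vector of positive coordinate-specific rates on $b_t$, let $M_t$ be its smallest entry, and let $\gamma_t>0$ be the learning rate. Put $H_t=\operatorname{diag}(u^{(t)})/\gamma_t$. We identify a block vector with its extension by zeros. For $S\subseteq b_t$ define

$$d_t(v,S):=\underset{d\text{ supported on }S}{\operatorname{argmin}}\ \ h(w^{(t)}+d)+\langle v,d\rangle+\tfrac12\langle d,H_td\rangle. \tag{4}$$

The minimizer exists and is unique by lower semicontinuity and strong convexity. The *actual step* and the *exact step* are

$$\Delta^{(t)}:=d_t\big(g^{(t)},S_t\big),\qquad \bar\Delta^{(t)}:=d_t\big(\nabla_{b_t}f(w^{(t)}),\,b_t\big), \tag{5}$$

and the method sets $w^{(t+1)}=w^{(t)}+\Delta^{(t)}$. When nothing is skipped, this is the block update $\operatorname{Prox}^U_{\gamma_t}(w-\gamma_tU^{-1}g)$ of [6], with $U=\operatorname{diag}(u^{(t)})$.

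The exact step is the proximal residual. It involves no delay and no filter, and it is zero precisely when $w^{(t)}$ is stationary in block $b_t$.

**Convergence Analysis.** The smoothness hypothesis is that of [6].

**Assumption 1 (Block Lipschitz Continuity)** *For every worker $i$, every iteration $s$, and all $x,y$ that agree outside $b_s$,*

$$\|\nabla_{b_t}f_i(x)-\nabla_{b_t}f_i(y)\|\le\begin{cases}L_{\mathrm{var},i}\,\|x-y\|&\text{if }t=s,\\ L_{\mathrm{cov},i}\,\|x-y\|&\text{if }s<t\le s+\tau.\end{cases} \tag{6}$$

Write $L_{\mathrm{var}}=\sum_iL_{\mathrm{var},i}$, $L_{\mathrm{cov}}=\sum_iL_{\mathrm{cov},i}$ and $L=L_{\mathrm{var}}+\tau L_{\mathrm{cov}}$. The learning rate condition of [6] is that, for some $\epsilon>0$,

$$\gamma_t\le\frac{M_t}{L_{\mathrm{var}}+\tau L_{\mathrm{cov}}+\epsilon}\qquad\text{for all }t. \tag{7}$$

It says exactly that, on block $b_t$, the norm defined by $\|d\|_t^2:=\langle d,H_td\rangle/(L+\epsilon)$ dominates the Euclidean norm. Our bounds use the constants

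$$c:=(L_{\mathrm{var}}+L_{\mathrm{cov}})\sqrt p\,(\tau+1)\,\delta,\qquad A:=\frac{2c}{\epsilon}+\sqrt{\frac{F(w^{(1)})-\inf F}{\epsilon}}.$$

**Theorem 2** *Run the method with the delays and filters of Section 3, and let Assumption 1 and (7) hold.*

*(a) The steps vanish on every run, and the proximal residual vanishes in mean square and almost surely. More precisely,*

$$\sum_{t=1}^\infty\|\Delta^{(t)}\|_t^2\le A^2\qquad\text{and}\qquad\sum_{t=1}^\infty\mathbf E\,\|\bar\Delta^{(t)}\|_t^2\le\frac{4A^2}{\rho}. \tag{8}$$

*(b) Suppose also that the $H_t$ are bounded and that, for some $K$, every block is picked in any $K$ consecutive iterations. Then almost surely every limit point of $w^{(t)}$ is stationary. If $F$ has bounded sublevel sets, the distance from $w^{(t)}$ to the stationary set tends to zero almost surely and in expectation. If the stationary points are moreover isolated, $w^{(t)}$ converges in both senses to one of them, which may depend on the run.*

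The proof is in Appendix A. Its idea is that each step earns a decrease of $L+\epsilon$ times its squared length. Over the whole run, curvature and delay take back at most $L$ times the sum of these squares. The margin $\epsilon$ pays for the filtered weights.

Part (a) remains informative when the learning rate tends to zero. For $h=0$ and $U=I$ it gives $\sum_t\mathbf E[\gamma_t\|\nabla_{b_t}f(w^{(t)})\|^2]<\infty$. Appendix B extends part (b) to decreasing, nonsummable rates and to randomly chosen blocks.

## 5 Examples

**Rescaled Skipping.** In the appendix of [6], a kept gradient entry is multiplied by $1/q$ and a skipped entry counts as zero. The estimate is unbiased, but the theorem fails for it.

**Proposition 3** *With rescaled skipping, there is a strongly convex problem satisfying Assumption 1 and (7) whose only stationary point is $0$, while $\mathbf E\,w^{(t)}\ge1/4$ for all $t\ge2$.*

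**Proof.** Take one worker, one coordinate, no delay and exact weights. Let

$$f(w)=\tfrac12(w-1)^2,\qquad h(w)=|w|,\qquad q=\gamma_t=\tfrac12,\qquad U=1,\qquad w^{(1)}=0.$$

Then $L_{\mathrm{var}}=1$, condition (7) holds with $\epsilon=1$, and the unique stationary point is $0$.

If the entry is sent, the gradient step leads to $w-\frac12\cdot2(w-1)=1$, and soft thresholding gives $w^{(t+1)}=\frac12$. If it is skipped, the iterate stays nonnegative, whether the server does nothing or takes a proximal step with zero gradient. So $w^{(t+1)}$ is nonnegative and equals $\frac12$ with probability at least $\frac12$. ■

The faulty step is in the proof of [6, Lemma 5]. There $\mathbf E\langle\Delta,\nabla f-g\rangle$ is bounded by $\|\Delta\|\,\|\nabla f-\mathbf Eg\|$, although $\Delta$ depends on $g$. The resulting noise floor is familiar from stochastic proximal methods [5].

**Partial Sums.** Removing the factor $1/q$ is not enough if the servers still use incomplete sums. Take two workers with losses $\frac12(w\pm1)^2$ that skip independently with $q=\frac12$, and let $h=0$ and $H_t=4$. The two outcomes in which exactly one worker reports give iterates that differ by $\frac12$. Hence $|w^{(t+1)}|\ge\frac14$ with probability at least $\frac14$, although $0$ is the only stationary point.

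**Degenerate Schedules.** Part (b) needs conditions beyond (7). A block that is never picked never moves. For $f(w)=w^2/2$, $h=0$, $U=1$ and summable rates $\gamma_t\le\frac12$, gradient descent from $1$ converges to the nonstationary point $\prod_t(1-\gamma_t)>0$.

**Nonisolated Stationary Points.** Under (2), the iterates need not have a single limit. Let $f(x,y)=\frac12(x-y)^2$ and let $h$ be the convex indicator of $[-1,1]^2$. Update $x$ and $y$ alternately with $H_t=2$, no delay and no skips. Consider the path that sets $x$ and then $y$ to $\sin\log n$ in round $n$. Its steps and gradients are $O(1/t)$, so suitable errors $\sigma=O(1/t)$ produce it. Its limit points fill a segment.

## 6 Conclusion

Convergence of the delayed block proximal gradient method follows from one comparison: in the $\ell_2$ norm over time, the gradient error is at most $L_{\mathrm{var}}+\tau L_{\mathrm{cov}}$ times the steps, plus a constant. This explains the learning rate condition of [6]. Random skipping affects only the constant in the final bound, provided that skipped coordinates are left unchanged.

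## A Proof of Convergence

We need one fact about the step (4), its optimality condition. If $\Delta=d_t(v,S)$ and $d$ is supported on $S$, then

$$h(w^{(t)}+\Delta)-h(w^{(t)}+d)\le\langle v+H_t\Delta,\ d-\Delta\rangle. \tag{9}$$

To see this, compare $\Delta$ with $\Delta+\theta(d-\Delta)$ in (4), use the convexity of $h$, divide by $\theta$, and let $\theta\downarrow0$.

Put $a_t=\|\Delta^{(t)}\|_t\ge\|\Delta^{(t)}\|$, with $a_t=0$ for $t\le0$. For a sequence $x$ write $|x|_T=(\sum_{t=1}^Tx_t^2)^{1/2}$. The following lemma treats the current step as one more delay.

**Lemma 4** *For every $z$ on the segment from $w^{(t)}$ to $w^{(t+1)}$,*

$$\|\nabla_{b_t}f(z)-g^{(t)}\|\le e_t:=L_{\mathrm{var}}\,a_t+L_{\mathrm{cov}}\sum_{k=1}^{\tau}a_{t-k}+\frac ct. \tag{10}$$

*Moreover, $|e|_T\le L|a|_T+2c$ for all $T$.*

**Proof.** Follow the path $\hat w_i,\ w^{(t_i)},\ w^{(t_i+1)},\ldots,w^{(t)},\ z$. Each leg changes a single block $b_s$ with $t-\tau\le s\le t$, so (6) bounds the change in $\nabla_{b_t}f_i$ along it. The first leg has length at most $\sqrt p\,\delta/t_i\le\sqrt p\,(\tau+1)\delta/t$. The others have lengths at most $a_{t_i},\ldots,a_t$. Adding over legs and workers gives (10).

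The second claim is the triangle inequality for $|\cdot|_T$, since delaying $a$ does not increase $|a|_T$ and $\sum_t t^{-2}<4$. ■

**Proof of Theorem 2.** *Steps.* Apply the mean value theorem to $f$, and (9) with $d=0$ to $h$. For some $z$ on the segment,

$$F(w^{(t+1)})-F(w^{(t)})\le\big\langle\nabla_{b_t}f(z)-g^{(t)}-H_t\Delta^{(t)},\ \Delta^{(t)}\big\rangle\le e_ta_t-(L+\epsilon)a_t^2.$$

Sum over $t\le T$. By Cauchy–Schwarz and Lemma 4,

$$F(w^{(T+1)})-F(w^{(1)})\le|e|_T|a|_T-(L+\epsilon)|a|_T^2\le2c\,|a|_T-\epsilon\,|a|_T^2. \tag{11}$$

The left side is at least $\inf F-F(w^{(1)})$. Solving the quadratic inequality gives $|a|_T\le A$, which is the first bound in (8).

*Residuals.* Let $r_t=\|\bar\Delta^{(t)}\|_t$, and let $\chi_t$ be the indicator of the event $S_t=b_t$. On that event, write (9) for each of the two steps in (5), taking the other step as $d$, and add. With (10) at $z=w^{(t)}$, this gives

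$$(L+\epsilon)\|\bar\Delta^{(t)}-\Delta^{(t)}\|_t^2\le\big\langle g^{(t)}-\nabla_{b_t}f(w^{(t)}),\ \bar\Delta^{(t)}-\Delta^{(t)}\big\rangle\le e_t\,\|\bar\Delta^{(t)}-\Delta^{(t)}\|_t.$$

Hence $\chi_tr_t\le a_t+e_t/(L+\epsilon)$ for all $t$. Since $|e|_T\le LA+2c\le(L+\epsilon)A$, we get $|\chi r|_T\le2A$ on every run. Now $r_t$ is $\mathcal F_t$-measurable, so (3) yields

$$\rho\sum_t\mathbf E\,r_t^2\le\mathbf E\sum_t\chi_tr_t^2\le4A^2.$$

In particular, $\sum_tr_t^2<\infty$ almost surely. This proves (a).

*Limit points.* Fix a run with $r_t\to0$, a limit point $w^*$ and a block $b$. The steps vanish and $b$ recurs within $K$ iterations, so there are times $s\to\infty$ with $b_s=b$ and $w^{(s)}\to w^*$. At these times (9) says

$$-\nabla_bf(w^{(s)})-H_s\bar\Delta^{(s)}\in\partial h_b\big(w_b^{(s)}+\bar\Delta^{(s)}\big). \tag{12}$$

Both $\bar\Delta^{(s)}$ and $H_s\bar\Delta^{(s)}$ tend to zero, and $\partial h_b$ has a closed graph because $h_b$ is lower semicontinuous. Thus $-\nabla_bf(w^*)\in\partial h_b(w_b^*)$ for every $b$, and $w^*$ is stationary.

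By (11), all iterates of all runs lie in the set $\{F\le F(w^{(1)})+c^2/\epsilon\}$. If this set is bounded, the distance to the stationary set therefore tends to zero almost surely. If the stationary points are also isolated, the limit points form a compact discrete set, hence a finite one, and vanishing steps leave only one. In both cases, bounded convergence gives convergence in expectation. ■

## B Extensions

### B.1 Other Filters

**Errors on all blocks.** Suppose that $\sigma_i$ in (2) has arbitrary support and that each $\nabla f_i$ is Lipschitz with some constant $\Lambda_i$. Only the first leg in Lemma 4 changes. Theorem 2 then holds with $c=\sqrt p\,(\tau+1)\delta\sum_i\Lambda_i$, and the $\Lambda_i$ do not enter (7).

**Coordinatewise regularizers.** If $h$ separates over coordinates, as the $\ell_1$ norm does, then the restriction of $\bar\Delta^{(t)}$ to $S_t$ is $d_t(\nabla_{b_t}f(w^{(t)}),S_t)$. The residual argument applies to this restriction at every iteration. So $\rho$ in (8) can be any positive lower bound on $\mathbf P[j\in S_t\mid\mathcal F_t]$ for $j\in b_t$. For a shared mask this gives $\rho=q$.

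**Rescaled skipping.** Suppose that the servers update all of $b_t$ with unfiltered rates and a noisy gradient $g^{(t)}+n^{(t)}$, such as the rescaled estimate. Lemma 4 holds with $\nu_t=\|n^{(t)}\|$ added to $e_t$ and $|\nu|_T$ added to $2c$. The same proof gives $|r|_T\le2(A+|\nu|_T/\epsilon)$, and hence

$$\sum_{t=1}^T\mathbf E\,\|\bar\Delta^{(t)}\|_t^2\le8A^2+\frac8{\epsilon^2}\sum_{t=1}^T\mathbf E\,\|n^{(t)}\|^2.$$

The last term cannot be dropped. In Proposition 3, $\bar\Delta^{(t)}=-\frac14$ whenever $w^{(t)}=\frac12$, so the left side grows linearly in $T$.

### B.2 Other Schedules

**Random blocks.** In part (b), the $K$-iteration condition can be replaced by the following: given the past, each block is picked with probability at least a fixed $\pi>0$. The conditional Borel–Cantelli lemma states that adapted events almost surely occur infinitely often wherever their conditional probabilities have an infinite sum. Apply it to the events $\{w^{(t)}\in V,\ b_t=b\}$, for every block $b$ and every ball $V$ with rational center and radius. Almost surely, this supplies the times $s$ needed in (12) for every limit point.

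**Vanishing learning rates.** Alternatively, keep the $K$-iteration condition and replace boundedness of $H_t$ by

$$\alpha_t\le\gamma_t/u_j^{(t)}\le C\alpha_t\quad\text{for all }j\in b_t,$$

where $\alpha_t$ is nonincreasing and $\sum_t\alpha_t=\infty$. We use a classical trapping argument, as in [2].

Fix a run with $\sum_tr_t^2<\infty$, and suppose that a limit point $w^*$ is not stationary in block $b$. By (12) and the closed graph property, there are $R,\kappa>0$ such that $\|H_s\bar\Delta^{(s)}\|\ge\kappa$ for all large $s$ with $b_s=b$ and $\|w^{(s)}-w^*\|\le2R$. Since $\alpha_s\|H_s\bar\Delta^{(s)}\|^2\le(L+\epsilon)r_s^2$, the $\alpha_s$ are summable over these times.

Let $J=\{t:\|w^{(t)}-w^*\|\le R\}$. The steps vanish, so every large $t\in J$ has such a time $s$ in $(t-K,t]$. Therefore $\sum_{t\in J}\alpha_t<\infty$. Because $\|\Delta^{(t)}\|^2\le C(L+\epsilon)\alpha_ta_t^2$, Cauchy–Schwarz gives $\sum_{t\in J}\|\Delta^{(t)}\|<\infty$.

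Consequently, after a late enough visit within $R/2$ of $w^*$, the iterates never leave the ball of radius $R$. Then $J$ contains all large $t$, which contradicts $\sum_t\alpha_t=\infty$. So every limit point is stationary, and the rest of part (b) follows as before.
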